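# A Short Proof of the Iteration Bound for an Output-Space Branch-and-Bound Reduction Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Gao, Liu and Huang bounded the number of iterations in which their algorithm OSBBRA minimizes, within a tolerance $\epsilon>0$, a product of $p\ge2$ positive affine functions over a nonempty polytope. We give a short, self-contained proof of their theorem. The upper bound, the width and the relaxation error of a partial product are treated as the coefficients of one polynomial, so that a single induction bounds the relaxation gap. The depth of the search tree then bounds the number of iterations. The proof accounts for the reduction of rectangles, and its constant is never larger than the original one. The bisection counts in the bound must be read as nonnegative integers, as we show by an example.

**Keywords:** global optimization; linear multiplicative programming; branch-and-bound; output space; iteration complexity

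## 1. Introduction

This paper concerns the linear multiplicative program

$$(LMP):\quad \min\ f(x)=\prod_{j=1}^p(c_j^Tx+d_j)\quad \text{s.t.}\quad x\in X=\{x\in\mathbb R^n: Ax\le b\}.$$

Throughout, $p\ge2$, the set $X$ is nonempty and bounded, and every factor is positive on $X$.

The problem is NP-hard [1], and branch-and-bound is a standard way to solve it globally [2,3]. Zhang, Gao, Liu and Huang [4] proposed the algorithm OSBBRA, which branches only on the values of the $p$ factors. Their main result [4, Theorem 6] is an explicit bound, of order $\epsilon^{-p/2}$, on the number of iterations needed to find an $\epsilon$-optimal point. Later complexity estimates, such as those of Jiao et al. [5] and Zhang [6], concern other algorithms. We know of no proof of this theorem other than the original.

That proof estimates a bilinear term through a difference of squares. It unrolls one recursion for the widths of auxiliary intervals, unrolls another for the relaxation error, and combines the two. Finally, it follows the removal of rectangles one by one. Our proof has the following features.

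(a) Both recursions are replaced by one inequality between polynomials, and the gap bound is read off as a coefficient of their product.

(b) The two reduction rules are recognized as one rule: the ratio of the endpoints of every interval is capped at the same number. This lets the proof cover reduced rectangles, for which the exact product and halving identities in [4, (4) and (24)] need not hold.

(c) The iterations are counted by depth, so the order in which rectangles are processed plays no role.

The algorithm and the plan of showing that small rectangles are never divided come from [4], and our tools are classical. The bilinear inequalities are McCormick's [7], the rule for the width of a product is from interval arithmetic [8], and coefficientwise comparison is Cauchy's method of majorants. Bompadre and Mitsos [9] give general rules for the convergence order of relaxed products. Counting by depth is standard; see, for example, [10,11]. Our contribution is the simplification obtained from (a) and (b). No outside result is needed in the proofs.

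Section 2 describes the algorithm and the rectangles it generates. Section 3 proves the iteration bound, Section 4 gives two examples, and Section 5 concludes.

## 2. The Output-Space Algorithm for (LMP)

### 2.1. The Equivalent Problem

The *lift* of $x\in X$ is the point $(y,z)$ given by

$$y_j=c_j^Tx+d_j\quad(1\le j\le p),\qquad z_j=y_jz_{j+1}\quad(1\le j<p),\tag{1}$$

where $z_p$ is another name for $y_p$. Then $z_1=f(x)$, so (LMP) asks for the lift with least $z_1$. Our $z_j$ is called $y_{2p-j}$ in [4].

A *rectangle* $Y$ is given by $2p-1$ intervals $y_j\in[l_j,u_j]$ and $z_j\in[L_j,U_j]$, where $[L_p,U_p]$ is another name for $[l_p,u_p]$. The initial rectangle $Y^0$ has endpoints

$$l_j^0=\min_{x\in X}(c_j^Tx+d_j),\quad u_j^0=\max_{x\in X}(c_j^Tx+d_j),\quad L_j^0=l_j^0\cdots l_p^0,\quad U_j^0=u_j^0\cdots u_p^0.\tag{2}$$

It contains every lift. All later rectangles lie in $Y^0$, so their points have positive coordinates.

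### 2.2. The Linear Relaxation

For $j<p$, let $\psi_j$ be the average of McCormick's two underestimators of $y_jz_{j+1}$:

$$\psi_j=\tfrac12\big[(L_{j+1}+U_{j+1})y_j+(l_j+u_j)z_{j+1}-l_jL_{j+1}-u_jU_{j+1}\big].\tag{3}$$

Since $2(y_jz_{j+1}-\psi_j)=(y_j-l_j)(z_{j+1}-L_{j+1})+(u_j-y_j)(U_{j+1}-z_{j+1})$, every point of $Y$ satisfies

$$0\le 2(y_jz_{j+1}-\psi_j)\le(u_j-l_j)(U_{j+1}-L_{j+1}).\tag{4}$$

The relaxation over $Y$ is the linear program

$$LRP(Y):\quad\min z_1\quad\text{s.t.}\quad x\in X,\quad (y,z)\in Y,\quad y_j=c_j^Tx+d_j\ \ (j\le p),\quad z_j\ge\psi_j\ \ (j<p).$$

Let $LB(Y)$ be its value, which is $+\infty$ if it is infeasible. Otherwise let $x^Y$ be the $x$-part of the computed optimal solution. By (4), $LB(Y)\le f(x)$ whenever $Y$ contains the lift of $x$.

**Remark 1.** This is the relaxation of [4], although it is written differently there. Dropping subscripts, the constant term inside the bracket of (3) appears in [4] as the left side of the identity

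$$\frac{(l-\delta U)(u-\delta L)}{2\delta}-\frac{(l+u+\delta(L+U))^2}{8\delta}=-lL-uU-\frac{(u-l-\delta(U-L))^2}{8\delta}.$$

The last term vanishes for the value $\delta=(u-l)/(U-L)$ used there. Formula (3) also covers intervals of length zero.

### 2.3. Subdivision of a Rectangle

Put $\Delta(Y)=\max_{1\le j\le p}(u_j-l_j)$. Branching bisects an interval $[l_\mu,u_\mu]$ of length $\Delta(Y)$. Then, for $j=p-1,\dots,1$ in turn, it sets

$$\begin{aligned}U_j&\leftarrow\min\{U_j,\ u_jU_{j+1}\}&&\text{in the lower half},\\ L_j&\leftarrow\max\{L_j,\ l_jL_{j+1}\}&&\text{in the upper half}.\end{aligned}\tag{5}$$

### 2.4. Reduction of a Rectangle

Let $UB$ be the best objective value found so far, and let $\gamma=\min\{UB,U_1\}$. Reduction sets

$$u_j\leftarrow\min\Big\{u_j,\ \frac{\gamma}{\prod_{i\ne j}l_i}\Big\}\quad(j\le p),\qquad U_j\leftarrow\min\Big\{U_j,\ \frac{\gamma}{\prod_{i<j}l_i}\Big\}\quad(j<p).\tag{6}$$

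**Lemma 1.** *Every nonempty rectangle obtained from $Y^0$ by branchings and reductions satisfies*

$$L_j=l_jL_{j+1},\qquad U_j\le u_jU_{j+1}\qquad(j<p).\tag{7}$$

*Branching loses no lift, and reduction loses no lift of a point $x$ with $f(x)\le UB$.*

**Proof of Lemma 1.** The rectangle $Y^0$ satisfies (7). We check the two operations.

*Branching.* In the lower half, the lower endpoints are unchanged and (5) enforces the inequality in (7). In the upper half, the upper endpoints are unchanged and the lower ones only rise, so the maximum in (5) equals $l_jL_{j+1}$. Neither update removes a lift, because a lift has $z_j=y_jz_{j+1}$.

*Reduction.* Put $\theta=\gamma/L_1$. Since $L_j=l_j\cdots l_p$, rule (6) caps the upper endpoint of each interval at $\theta$ times its lower endpoint. If neither $u_j$ nor $U_{j+1}$ is lowered, (7) persists. Otherwise one of them becomes $\theta$ times its lower endpoint, and the other is at least its lower endpoint if the result is nonempty. The new values therefore satisfy

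$$u_jU_{j+1}\ge\theta\, l_jL_{j+1}=\theta L_j\ge U_j.$$

Finally, a lift in the rectangle with $f(x)\le UB$ has $z_1\le\gamma$, that is, $\prod_i(y_i/l_i)\le\theta$. Each factor is at least $1$, so the subproducts $y_j/l_j$ and $z_j/L_j$ are at most $\theta$, and the lift survives. □

### 2.5. The Algorithm OSBBRA

**Step 0.** Fix $\epsilon>0$, solve $LRP(Y^0)$ and set $\Xi=\{Y^0\}$. Let $x^*$ be the best of $x^{Y^0}$ and the points found in (2). Throughout, $UB=f(x^*)$.

**Step 1.** If no $Y\in\Xi$ has $LB(Y)<UB-\epsilon$, stop and return $x^*$.

**Step 2.** Remove from $\Xi$ a rectangle with least $LB$.

**Step 3.** Divide it as in Section 2.3.

**Step 4.** Reduce both halves by (6).

**Step 5.** Store in $\Xi$ each reduced half $Y$ with $LB(Y)<UB-\epsilon$.

**Step 6.** For each rectangle $Y$ just stored, replace $x^*$ by $x^Y$ if $f(x^Y)<UB$. Go to Step 1.

As in [4], one iteration is one division.

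**Remark 2.** Two points in the printed description need interpretation. First, the first argument of the maximum in (5) has index $p+s-1$ in [4], which we read as a misprint for $p+s$. Second, a rectangle is selected only if $LB(Y)<UB-\epsilon$. Step 2 of [4, Section 2.1] requires this, although the listing in [4, Section 2.5] does not repeat the test when neither half is stored.

## 3. Analysis of the Number of Iterations

Empty products equal $1$. The constant in our gap estimate is

$$\kappa=\frac12\sum_{1\le j<k\le p}\ \prod_{i\ne j,k}u_i^0.\tag{8}$$

**Lemma 2.** *If $Y\subseteq Y^0$ satisfies (7), then every feasible point $(x,y,z)$ of $LRP(Y)$ satisfies $f(x)-z_1\le\kappa\,\Delta(Y)^2$.*

**Proof of Lemma 2.** Write $\Delta=\Delta(Y)$, $W_j=U_j-L_j$ and $E_j=2\max\{0,\ y_j\cdots y_p-z_j\}$. For $j<p$, relations (7) and (4) and the constraint $z_j\ge\psi_j$ give

$$\begin{aligned}
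U_j&\le u_jU_{j+1}&&\le u_j^0U_{j+1},\\
W_j&\le l_jW_{j+1}+(u_j-l_j)U_{j+1}&&\le u_j^0W_{j+1}+\Delta U_{j+1},\\
E_j&\le y_jE_{j+1}+2(y_jz_{j+1}-\psi_j)&&\le u_j^0E_{j+1}+\Delta W_{j+1}.
\end{aligned}$$

Put $F_j(t)=U_j+W_jt+E_jt^2$, and let $\preceq$ denote coefficientwise inequality. The three lines say that

$$F_j\preceq(u_j^0+\Delta t)\,F_{j+1}.$$

Also $F_p\preceq u_p^0+\Delta t$, because $E_p=0$. All coefficients are nonnegative, so

$$F_1\preceq\prod_{j=1}^p(u_j^0+\Delta t).$$

Comparing coefficients of $t^2$ gives $E_1\le2\kappa\Delta^2$, as required. □

The constant of [4, (21) and (22)] is $\varrho\varsigma$, where

$$\varrho=\max_{0\le s\le p-2}\prod_{i\le s}u_i^0,\qquad \varsigma=\frac12\sum_{s=1}^{p-1}sN_{s-1},\qquad N_s=\max_{0\le r\le s}\ 2^{\min\{s,\,s-r+1\}}\prod_{\substack{i\ge p-s\\ i\ne p-r}}u_i^0.$$

Here we have multiplied out the definition of $N_s$ that follows [4, (16)], and $N_0=1$. We can now prove Theorem 6 of [4], which is the case $C=\varrho\varsigma$ below.

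**Theorem 1.** *We have $\kappa\le\varrho\varsigma$. For every $\epsilon>0$ and every $C\ge\kappa$, in particular for $C=\varrho\varsigma$, the algorithm OSBBRA applied to (LMP) stops after at most*

$$2^{k_1+\dots+k_p}-1\quad\text{iterations, where}\quad k_j=\max\Big\{0,\ \Big\lceil\log_2\frac{\sqrt C\,(u_j^0-l_j^0)}{\sqrt\epsilon}\Big\rceil\Big\}\tag{9}$$

*and $k_j=0$ if $u_j^0=l_j^0$. It returns a point $x^*\in X$ with $f(x^*)\le\min_Xf+\epsilon$.*

**Proof of Theorem 1.** *The constant.* The sum in (8) has $s$ terms with $j=p-s$. Each is the product of $\prod_{i<j}u_i^0\le\varrho$ and $\prod_{i>j,\,i\ne k}u_i^0\le N_{s-1}$. Summing over $s$ gives $\kappa\le\varrho\varsigma$.

*The count.* When a rectangle $Y$ is selected, Step 0 or Step 6 has already ensured that $UB\le f(x^Y)$. By Lemmas 1 and 2,

$$\epsilon<UB-LB(Y)\le f(x^Y)-LB(Y)\le C\Delta(Y)^2.$$

Thus only intervals longer than $\sqrt{\epsilon/C}$ are bisected. Intervals never grow, so after $k_j$ bisections the interval of $y_j$ has length at most $\sqrt{\epsilon/C}$. Along any branch of the search tree it is therefore bisected at most $k_j$ times. Hence the divided rectangles form a binary tree with at most $k_1+\dots+k_p$ levels, which proves (9).

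*The output.* Suppose that some $x\in X$ has $f(x)<UB-\epsilon$ at termination, and hence at all times. Its lift lies in $Y^0$. Whenever a rectangle containing this lift is divided, Lemma 1 gives a reduced half containing it. That half has $LB\le f(x)<UB-\epsilon$ and is stored. So at every visit to Step 1, some rectangle in $\Xi$ has $LB<UB-\epsilon$, and the algorithm cannot have stopped. □

**Remark 3.** The formula in [4] omits the maximum with $0$, but its proof uses each $k_j$ as a number of bisections, hence as a nonnegative integer. For $C=\varrho\varsigma$, formula (9) is identical to the printed one whenever the printed ceilings are nonnegative. Example 2 shows that the maximum cannot be dropped in general. The statement in [4] also admits $\epsilon=0$, for which its formula gives no finite bound.

## 4. Examples

Neither example is needed for the proof. In both, $n=p$ and $f(x)=x_1\cdots x_p$.

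**Example 1 (the constant).** Let $X=[1-\eta,1]^p$ with $0<\eta<1$. Then $\varrho=1$ and $N_s=2^s$, so

$$\kappa=\frac{p(p-1)}4,\qquad \varrho\varsigma=\frac{(p-2)2^{p-1}+1}{2}.$$

For $p=10$ these are $22.5$ and $2048.5$.

Now take $x=y=(1,\dots,1)$ in $LRP(Y^0)$, and set $z_j=\psi_j$ for $j=p-1,\dots,1$. Then $z_j=z_{j+1}-\frac\eta2(z_{j+1}-L_{j+1}^0)$. By induction $z_j\in[L_{j+1}^0,1]$, so the point is feasible. Since $L_{j+1}^0=(1-\eta)^{p-j}$, we have $z_{j+1}-z_j=\frac12(p-j)\eta^2+O(\eta^3)$. Hence

$$f(x)-z_1=\kappa\eta^2+O(\eta^3)\qquad(\eta\to0).$$

For each $p$, therefore, $\kappa$ cannot be replaced in Lemma 2 by a smaller fixed multiple of itself.

**Example 2 (nonnegative exponents).** Let $p=3$, $\epsilon=\frac12$ and $X=[1,1+\eta]\times T$, where $\eta>0$ and $T$ is the triangle with vertices $(1,3)$, $(3,1)$ and $(\frac74,\frac74)$. Since $\log f$ is concave, $f$ is minimized at a vertex, and $\min_Xf=3$.

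The point $x=y=(1,\frac74,\frac74)$, $z_1=z_2=2$ is feasible for $LRP(Y^0)$. Thus $LB(Y^0)\le2<UB-\epsilon$, and at least one iteration takes place for every $\eta$. As $\eta\to0$, however, $\varrho\varsigma$ stays bounded and the sum of the untruncated ceilings tends to $-\infty$. Without the maximum in (9), the bound would become negative.

## 5. Conclusions

For positive affine factors on a nonempty polytope and $\epsilon>0$, the iteration bound for OSBBRA, with nonnegative bisection counts, follows from three facts. Branching and reduction preserve (7). Under (7), the relaxation gap is at most half the coefficient of $t^2$ in $\prod_j(u_j^0+\Delta t)$. A binary tree with $K$ levels has at most $2^K-1$ nodes. The same proof applies to any selection rule that chooses a stored rectangle with $LB(Y)<UB-\epsilon$.
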